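# Tight Bounds on the Time–Space Tradeoff for Optimizing Additively Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streeter showed that an order-k additively separable function on strings of length ℓ can be maximized with $O(2^k\ell\ln\ell)$ evaluations while storing O(1) strings. We determine how far this can be improved. Consider randomized algorithms that keep at most μ evaluated strings with their fitness values, have any finite amount of further memory, and may compute arbitrarily. For $2\le k\le\ell^{1/50}$ and $\mu\ge4$, finding a global optimum with probability 2/3 takes $\Theta(2^k\ell/k+\ell\ln(\ell)/\mu)$ evaluations in the worst case over real-valued functions. Thus, for fixed k ≥ 2, Streeter's algorithm is optimal for its storage up to a constant factor, and Θ(ln ℓ) stored strings are necessary and sufficient for O(ℓ) evaluations. The lower bound uses very large integer fitness values. The upper bound counts evaluations only.

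## 1 Introduction

A function on binary strings of length ℓ is *additively separable of order k* if

$$f(s)=\sum_i f_i(s),$$

where the real-valued subfunctions $f_i$ depend on disjoint sets of at most k positions. Such functions are a standard model for problems made of building blocks. If the sets are known, $O(2^k\ell/k)$ evaluations suffice to maximize f. If they are unknown, Streeter's algorithm [1] does so with $O(2^k\ell\ln\ell)$ evaluations and O(1) stored strings. We ask whether these time and space bounds can be improved together.

Later work concentrated on time. Choi, Jung and Moon [2] proved lower and upper bounds for discovering the linkage graph, and Choi, Jung and Kim [3] gave an algorithm for finding all Fourier coefficients. Bshouty and Mazzawi [4] showed that a polynomial of constant degree with m terms is determined by $O(m\log\ell/\log m)$ evaluations. For fixed k this gives O(ℓ) evaluations, provided that all the answers are kept. The logarithm in [1] can therefore be necessary only because of the limit on space.

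Droste, Jansen and Wegener [5] introduced a black-box model with limited space, and conjectured that OneMax needs Ω(ℓ ln ℓ) evaluations when one string is stored. Doerr and Winzen [6] refuted this by writing old fitness values into the stored string. Memory is known to matter for specially constructed classes [7]. For a natural class, a lower bound has to defeat every such encoding, as well as every way of reading information from the digits of a fitness value.

We prove such a lower bound and give a matching algorithm. With μ ≥ 4 stored strings and $2\le k\le\ell^{1/50}$, the number of evaluations needed is

$$\Theta\!\left(\frac{2^k\ell}{k}+\frac{\ell\ln\ell}{\mu}\right),$$

with absolute constants. The second term is forced already at order 2, and it is a cost of finding the optimum, whether or not the algorithm tries to learn the linkage. On the other side, the algorithm reduces the number of stored values needed for O(ℓ) evaluations from the Θ(ℓ) of [4] to O(ln ℓ).

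Section 2 outlines the proofs. Sections 3 and 4 give the lower bound, and sections 5 and 6 give the algorithm. Section 7 discusses the scope of the results, and section 8 concludes.

### 1.1 Definitions and Notation

We write lg for $\log_2$, [n] for {1, ..., n}, and ‖v‖ for the distance from a real number v to the nearest integer. For strings:

- $s.i$ is the i-th bit of s;
- $s^j$ is s with bit j flipped;
- $s[C\to y]$ is s with the positions in C set as in y.

As in [1], positions i ≠ j are *linked* if $f(s^j)-f(s)$ can be changed by flipping bit i of s. The connected components of this relation are the *linkage groups*. Each has at most k positions, and f is a sum of subfunctions, one for each linkage group [1, theorem 2].

**Definition 1.** A *μ-slot algorithm* has μ slots and a scratch memory. Each slot holds a string and its fitness; initially the slots are empty and read as fitness 0. The scratch memory has a finite number of bits, which may depend on ℓ, k and μ. In each step the algorithm draws an action from a distribution that is an arbitrary function of the slots and the scratch memory. An action either outputs a string and halts, or rewrites the scratch memory, evaluates a string, and stores that string and its fitness in a chosen slot. ■

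An algorithm with memory size μ in the sense of [5, 6] is a (μ+1)-slot algorithm. Streeter's algorithm uses O(1) slots and keeps its partition of the positions in scratch memory.

**Definition 2.** A column of a matrix A is a *pivot* if it is not in the span of the columns to its left. The *pivot matrix* P(A) lists the pivots in order, without their positions. ■

## 2 Overview of the Proofs

Suppose that $f=\sum_j w_j\varphi_j$, where each *term* $\varphi_j$ takes values in {−1, 0, 1}. The stored fitness values form the vector Aw, where the rows of A list the terms' values on the stored strings. For any given algorithm, we use Ramsey theory to find weights w for which it effectively sees only P(A). One evaluation changes P(A) in one of $2^{O(\mu)}$ ways, so it yields O(μ) bits.

An optimum has only ℓ bits, so this alone does not give a logarithm. We use functions in which the positions form hidden pairs, and the optimum selects the heavier member of each pair. We show that until Ω(ℓ lg ℓ) bits have been received, many pairs can exchange their weights unnoticed.

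The algorithm replaces Streeter's binary searches by joint searches on batches. Each search comes with a known nonzero fitness difference. Let r be about min(μ, lg ℓ). If r of these differences have distinct subset sums, one evaluation yields Ω(r) bits about them. If no r of them do, then all are signed sums of fewer than r numbers. In that case $2^r$ of them fit in memory, and a batch of that size also yields Ω(r) bits per evaluation.

## 3 Hiding Fitness Values

Lemma 1 records two facts about pivots. Lemmas 2 and 3 construct the weights, and lemma 4 applies them to an algorithm.

Using Ramsey theory to restrict what an algorithm sees goes back to Yao [8] and to Moran, Snir and Manber [9]. Lemma 3 is an integer analogue of the Graham–Leeb–Rothschild theorem. Its proof adapts the finite-field argument of Bartošová, Lopez-Abad, Lupini and Mbombo [10], with lemma 2 supplying a substitute for the finite vector space.

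**Lemma 1.** Let A′ be A with some rows deleted. Every pivot position of A′ is a pivot position of A, and P(A′) is determined by P(A) and the choice of rows. If one row is deleted, A has at most one more pivot than A′.

**Proof:** Deleting rows preserves linear relations among columns, so non-pivots remain non-pivots and may be discarded first. The number of pivots is the rank. ■

A surjection between finite linearly ordered sets is *rigid* if least preimages occur in increasing order. We use the dual Ramsey theorem of Graham and Rothschild [11], in the following form (see also [10]).

> Given nonempty finite ordered sets K′ and K with |K′| ≤ |K|, and a number c, there is an M such that every c-coloring of the rigid surjections [M] → K′ admits a rigid surjection σ: [M] → K for which all maps τ∘σ, with τ: K → K′ a rigid surjection, have the same color.

Rigid surjections are closed under composition. Repeated application therefore gives one M and one σ that work for finitely many colorings, with possibly different sets K′.

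Fix μ and N. If $A\in\{-1,0,1\}^{\mu\times N}$ has pivot positions I, let $\mathrm{pr}_A(b)$ be the unique vector supported on I with $A\,\mathrm{pr}_A(b)=Ab$. This defines a linear map on $\mathbb Q^N$.

**Lemma 2.** There is a finite ordered set $K\subset\mathbb Z^N$, containing a nonzero multiple of every unit vector, with the following property. For each A with pivot positions I, the map $\mathrm{pr}_A$ is a rigid surjection from K onto the set $K_I$ of its elements supported on I.

**Proof:** Define the height of b as $\sum_{i:\,b_i\ne0}2^i$. If b is supported on I, then $\mathrm{pr}_A$ fixes b. Otherwise let j be the largest index outside I with $b_j\neq0$. Each non-pivot is a combination of earlier pivots, so $\mathrm{pr}_A$ sets coordinate j to zero and leaves later coordinates unchanged. The height therefore decreases.

There are finitely many maps $\mathrm{pr}_A$ and finitely many heights. Hence the closure of the unit vectors under these maps is finite. Scale it to an integer set K, and order K by height, breaking ties arbitrarily. Every $b\in K_I$ is then its own least preimage under $\mathrm{pr}_A$, which gives rigidity. ■

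**Lemma 3.** For every n and every coloring χ of $\mathbb Z^\mu$ with finitely many colors, there are integers $w_1>\dots>w_n>0$ such that, for $A\in\{-1,0,1\}^{\mu\times n}$, the color χ(Aw) depends only on P(A).

**Proof:** Refine χ so that the color of v also records the original color of −v and the sign of $v_1$. Take N large, take K from lemma 2, and let the integer H exceed twice the absolute value of every entry in K.

For each I ⊆ [N] with |I| ≤ μ, color a rigid surjection $\rho:[M]\to K_I$ by the function

$$P\mapsto\chi\Big(P\sum_{t=1}^M H^t\rho(t)|_I\Big),\qquad P\in\{-1,0,1\}^{\mu\times|I|}.$$

The number of colors is bounded in terms of μ and χ alone. Choose M and σ: [M] → K by the dual Ramsey theorem, and let $F_I$ be the resulting common color for I.

Put $w=\sum_tH^t\sigma(t)$. No coordinate of w is zero, because σ is onto and H is large. If A has pivot positions I, then

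$$Aw=A\,\mathrm{pr}_A(w)=P(A)\sum_tH^t(\mathrm{pr}_A\circ\sigma)(t)|_I .$$

By lemma 2, it follows that $\chi(Aw)=F_I(P(A))$.

If N is large enough, Ramsey's theorem gives n coordinates on whose subsets $F_I$ depends only on |I|. Restrict w to these coordinates, and regard a μ × n matrix as having zero columns elsewhere. Now χ(Aw) depends only on P(A).

Finally, consider the matrices whose first row is a unit vector $e_i$, or $e_i-e_j$ with i < j, and whose other rows vanish. They all have the same pivot matrix. So all the numbers $w_i$ and $w_i-w_j$ have the same nonzero sign. Replace w by −w if necessary. ■

**Definition 3.** Given terms $\varphi_1,\dots,\varphi_n$, a *pivot algorithm* deterministically places strings in μ slots. After its t-th evaluation it is told $P(A_t)$, where row i of $A_t$ lists the terms' values on the string in slot i. Empty slots give zero rows. The algorithm remembers everything it is told. ■

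**Lemma 4.** Fix n, ε > 0, and a μ-slot algorithm making at most T evaluations. There are integers $w_1>\dots>w_n>0$ and a distribution over pivot algorithms making at most T evaluations with the following property. For every list of n terms, the output of the random pivot algorithm is within total variation distance ε of the given algorithm's output on $\sum_jw_j\varphi_j$.

**Proof:** Call the scratch memory together with the stored strings a *configuration*. There are finitely many configurations, and a finite number a of actions. Color $v\in\mathbb Z^\mu$ by the table that gives the probability of every action in every configuration when the stored fitness vector is v, rounded down to a multiple of ε/(a(T+1)). Take w from lemma 3.

The simulation tracks the configuration. When told P, it takes a fixed $A'\in\{-1,0,1\}^{\mu\times n}$ with P(A′) = P and acts as if the fitness vector were A′w. It stops rather than exceed T evaluations. While the two configurations agree, the next actions can be coupled to differ with probability at most ε/(T+1). There are at most T+1 actions. Fixing the simulation's random choices gives a pivot algorithm. ■

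## 4 Lower Bounds

Lemma 5 accounts for the term $2^k\ell/k$. Lemmas 6–8 account for the term ℓ lg(ℓ)/μ, and theorem 1 combines them.

For lemma 5, fix $m=\lfloor\ell/k\rfloor$ disjoint blocks of k positions, where k ≥ 2. Give each block a uniformly random target pattern. For every block and every pattern there is one term: the indicator that the block shows the pattern, with sign + for the target and − otherwise. With positive weights, an optimum must show every target.

**Lemma 5.** A pivot algorithm making at most $T\le2^km/16$ evaluations outputs all the targets with probability at most $0.85^m$.

**Proof:** Consider the matrix of unsigned terms on all strings evaluated so far. Its pivot positions are determined by the strings. By lemma 1 they form a growing set of size at most T. Since signs do not affect pivot positions, this set contains the pivot positions of $A_t$. We can therefore run the algorithm by adaptively reading at most T signs.

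Afterwards, read the signs of the m patterns in the output, never reading a sign twice. On success, the sequence of signs read, padded with minus signs to length T+m, has exactly m plus signs and determines the targets. The probability of success is thus at most

$$\binom{T+m}{m}2^{-km}\le\big(e(1/16+1/4)\big)^m\le0.85^m .\qquad■$$

For the rest of the section let ℓ = 2h be even. For a permutation π of [ℓ], define

$$f_\pi(s)=-\sum_{b=1}^{h}w_b\,(s.\pi(2b-1))(s.\pi(2b))+\sum_{j=1}^{\ell}w_{h+j}\,(s.\pi(j)).$$

This function has order 2. If the weights are positive and decreasing, its unique optimum has a 1 at each π(2b−1) and a 0 at each π(2b).

Fix a pivot algorithm, which we may assume makes exactly T evaluations. Let $e_t$ be the number of pivots among the first h columns of $A_t$. The *record* of π is the sequence of pairs $(P(A_t),e_t)$. It determines every action of the algorithm.

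**Lemma 6.** There are at most $2^{6\mu T}$ records.

**Proof:** Deleting the overwritten row from $A_{t-1}$ and from $A_t$ gives the same matrix A′. By lemma 1, the earlier record determines P(A′). To specify $P(A_t)$, it suffices to give the new row's entries in the at most μ−1 columns of P(A′), and possibly one further column with its place in the list. Including $e_t$, the number of choices is at most $3^{\mu-1}(1+\mu3^\mu)(\mu+1)\le2^{6\mu}$. ■

Now fix a record. Let $\mathrm{col}_t(i)\in\{0,1\}^\mu$ list bit i of the strings stored at time t. For a set X of positions, let $V_t(X)$ be the span of the first $e_t$ columns of $P(A_t)$ and the vectors $\mathrm{col}_t(i)$ with i ∈ X.

**Definition 4.** Position i is *ready after X* if, for every t, the vector $\mathrm{col}_t(i)$ either lies in $V_t(X)$ or equals column number $\dim V_t(X)+1$ of $P(A_t)$. For a permutation π with this record, put $X_j=\{\pi(1),\dots,\pi(j)\}$. Pair b is *loose* if π(2b) is ready after $X_{2b-2}$. ■

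Whether i is ready after X depends only on i, X and the record.

**Lemma 7.** (i) Position π(j+1) is ready after $X_j$. Every position ready after $X_j$ is ready after $X_{j+1}$.

(ii) Exchanging π(2b−1) and π(2b) for a loose pair b preserves the record and the set of loose pairs.

**Proof:** (i) The space $V_t(X_j)$ is the span of the first h+j columns of $A_t$. The next column either lies in it or is the next pivot, which proves the first claim. On passing to $X_{j+1}$, the space either stays the same or gains exactly that pivot. This proves the second claim.

(ii) For each t, each of the two exchanged columns either lies in $V_t(X_{2b-2})$ or equals the next pivot. In either order they contribute that one pivot if some of them lies outside the space, and nothing otherwise. All other columns are unchanged, including those of the quadratic terms. By induction on t, the algorithm takes the same actions and has the same record. The sets $X_0,X_2,X_4,\dots$ are unchanged, and pair b stays loose by (i). ■

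**Lemma 8.** If $\mu T\le\ell\lg(\ell)/30$ and π is uniformly random, the algorithm outputs the optimum of $f_\pi$ with probability at most $2^{-\ell/4}+(8\ell^{-1/20})^\ell$.

**Proof:** By lemma 7(ii), the permutations with z loose pairs fall into classes of size $2^z$. The members of a class give the same output and have distinct optima. So permutations with at least ℓ/4 loose pairs contribute at most $2^{-\ell/4}$.

We count the other permutations that have a given record. First specify the set of loose pairs, in at most $2^{\ell/2}$ ways. Then describe π from left to right.

If pair b is not loose, π(2b) lies in the set $N_b$ of positions that are ready after $X_{2b-1}$ but not after $X_{2b-2}$. The part of π already described determines $N_b$, so it suffices to give the rank of π(2b) in $N_b$. By lemma 7(i) the sets $N_b$ are disjoint. The ranks are therefore positive integers with sum at most ℓ, and there are at most $2^\ell$ possible sequences of them.

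At most 3ℓ/4 other entries remain, each with at most ℓ choices. By lemma 6, the probability of having fewer than ℓ/4 loose pairs is at most

$$\frac{2^{6\mu T}\,2^{3\ell/2}\,\ell^{3\ell/4}}{\ell!}\le\frac{\ell^{\ell/5}\,2^{3\ell/2}\,\ell^{3\ell/4}}{(\ell/e)^\ell}\le(8\ell^{-1/20})^\ell.\qquad■$$

**Theorem 1.** Let ℓ be sufficiently large and 2 ≤ k ≤ ℓ. Consider any μ-slot algorithm that makes at most T evaluations.

(i) If $T\le2^k\lfloor\ell/k\rfloor/16$, it outputs an optimum with probability at most $0.9^{\lfloor\ell/k\rfloor}$ on some integer-valued additively separable function of order k.

(ii) If $T\le\ell\lg(\ell)/(32\mu)$, it outputs an optimum with probability at most $2^{-\ell/5}$ on some such function of order 2.

**Proof:** Apply lemma 4 with ε sufficiently small. Then apply lemma 5 or lemma 8, and choose an instance on which the success probability is at most its average. In (ii), leave one position unused if ℓ is odd. ■

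## 5 Detecting Many Links at Once

Lemma 9 restates Streeter's linkage test. Figure 1 and lemmas 10–11 give the joint search, and lemma 12 shows how to form its batches.

The joint search uses random subset sums, as in the coin weighing of Erdős and Rényi [12] and in [4]. As in [6], space is saved by treating few positions at a time. The decoupling in lemma 10 and the conditioning on a basis in lemma 11 are standard devices from the study of random matrices.

Given strings x and y and a set C of positions, define

$$g_C(z)=f(z[C\to y])-f(z[C\to x]),\qquad\delta_C=g_C(y)-g_C(x).$$

Four evaluations and four slots suffice to find $\delta_C$, or to compare two values of $g_C$.

**Lemma 9** (cf. [1, lemma 4]). Suppose j ∉ C is linked to a position in C.

(i) If the bits of x and y in C and the bits of z outside C are independent and uniform, then $g_C(z)\ne g_C(z^j)$ with probability at least $2^{-k}$.

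(ii) If x and y are independent and uniform, then $\delta_C\ne0$ with probability at least $2^{-k-1}$.

**Proof:** Let γ be the linkage group of j. The effect of flipping j depends only on γ. For some setting of γ∖C, it is a nonconstant function of γ∩C. The string z has this setting with probability $2^{-|\gamma\setminus C|}$. Then x and y give different effects with probability at least $2^{-|\gamma\cap C|}$. This proves (i).

By (i), replacing y by $y^j$ changes $\delta_C$ with probability at least $2^{-k}$. The two values have the same distribution, and (ii) follows. ■

A *fragment* is a nonempty subset of a linkage group. Consider fragments $C_a\subseteq\gamma_a$, for a ∈ [m], and call them *separated* if the groups $\gamma_a$ are distinct. Write $g_a=g_{C_a}$, $c_a=\delta_{C_a}$ and $C_I=\bigcup_{a\in I}C_a$. The function $g_a$ depends only on $\gamma_a\setminus C_a$. For separated fragments, $g_{C_I}=\sum_{a\in I}g_a$.

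Call a *active* if $c_a\ne0$. In that case Streeter's binary search between x and y finds a position on which $g_a$ depends, using O(lg ℓ) evaluations. Let $S_a$ be the set of positions in $\gamma_a\setminus C_a$ where x and y differ. An active index has $|S_a|\ge1$, and we call it *simple* if $|S_a|=1$.

Put
$$r=\min(\lfloor\mu/4\rfloor-1,\ \lfloor\lg(\ell)/8\rfloor),$$
and assume r ≥ 1200 for the rest of this section.

**Definition 5.** A set of indices is *dissociated* if the subset sums of its values $c_a$ are all distinct. A *batch* is a set of n active indices such that either $n=2^r$, or n = r and the set is dissociated. It is *clean* if the sum of $2^{|S_a|}$ over its non-simple indices is at most n. ■

Fix a batch, and set
$$q=\lceil6000\,n\lg(\ell)/r\rceil,\qquad D=(3n)!,\qquad\eta=1/(4\cdot3^nD).$$

Let α be the first rational number, in a fixed enumeration, such that

$$\Big\|\alpha d\sum_ae_ac_a\Big\|>\eta\quad\text{whenever }d\in[D],\ e\in\{-1,0,1\}^n,\ \sum_ae_ac_a\ne0.\tag{1}$$

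Such a number exists. Each of these at most $3^nD$ conditions fails on a set of reals of density 2η, so the reals satisfying them all form a nonempty open set. The algorithm recomputes α from the values $c_a$ whenever it is needed.

A *probe* (I, u) consists of a uniform subset I of the batch and an independent string u whose bits are uniform and 3n-wise independent. By the usual construction from polynomials over a finite field, a probe is described by O(n lg ℓ) bits. Let z(u) copy y where u is 1 and x elsewhere. The *answer* to the probe is $G(I,u)=g_{C_I}(z(u))$, which costs two evaluations.

A *guess* assigns a set $J_a$ of positions to each index of the batch, with $\sum_a2^{|J_a|}\le3n$. It has one *feature* for each a and each pattern on $J_a$: the indicator that a ∈ I and that u shows this pattern. Let Φ(I, u) be the vector of these at most 3n features.

```
Procedure DECODE(batch):
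1. For t from 1 to q:
     Draw a probe (I_t, u_t) and obtain its answer G_t.
     Write the probe to scratch memory, with a dyadic v_t in [0,1)
     such that ‖αG_t − v_t‖ ≤ η/(16qD).
2. Say that a guess passes if ‖Σ κ_t v_t‖ ≤ η/16 for all integers
   κ_1, ..., κ_q in [−D, D] with Σ κ_t Φ(I_t, u_t) = 0.
   Choose a guess that passes. If there is none, return.
3. For each a and each j in J_a: if g_a(x) ≠ g_a(x^j), report (a, j).
```

**Fig. 1.** Procedure DECODE. It makes O(n lg(ℓ)/r) evaluations, and every reported pair (a, j) has $j\in\gamma_a\setminus C_a$.

Call a guess *poor* if $S_a\not\subseteq J_a$ for more than n/4 simple indices.

**Lemma 10.** Suppose the fragments are separated and the batch is clean. Let G′ be a real linear combination of the features of a poor guess, and let d ∈ [D]. A random probe satisfies $\|\alpha(dG-G')\|\le\eta/8$ with probability at most $2^{-r/300}$.

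**Proof:** Cleanness gives $\sum2^{|S_a|}\le3n$. Hence $\sum|S_a|$ and $\sum|J_a|$ are each at most 3n/2. At most 3n bits of u matter, so we may treat u as uniform.

For each simple index missed by the guess, write $S_a=\{j_a\}$. These positions are distinct. Join two such indices a and b if $j_b\in J_a$. The resulting graph has more than n/4 vertices, no loops, and at most 3n/2 edges. By Turán's theorem it has an independent set W of size at least n/52.

We can write $dG-G'=\sum_{a\in I}h_a(u)$, where $h_a(u)$ is $d\,g_a(z(u))$ minus a function of the bits in $J_a$. For a ∈ W, this equals $d\,c_a\,(u.j_a)$ plus a function of the bits outside $\{j_b:b\in W\}$.

Let ρ be the probability in the statement. Obtain I′ from I by redrawing the membership of the elements of W. By Cauchy–Schwarz, the probes (I, u) and (I′, u) both satisfy the inequality with probability at least ρ².

Let W* be the symmetric difference of I and I′. Condition on I, I′ and all bits of u except the $u.j_a$ with a ∈ W*. If both probes satisfy the inequality, subtraction gives

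$$\Big\|\theta+\alpha d\sum_{a\in W^*}\pm c_a\,(u.j_a)\Big\|\le\eta/4,$$

where θ and the signs are fixed. By (1), this holds for at most one value of the sum.

In a dissociated batch, that value has probability at most $2^{-|W^*|}$. The expectation of this bound is $(3/4)^{|W|}\le(3/4)^{r/52}$.

For a batch of size $2^r$, we use the Littlewood–Offord inequality of Erdős [13]: a random subset sum of s nonzero reals takes any given value with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le(s+1)^{-1/2}$. Since |W*| is binomial, $E[1/(|W^*|+1)]\le2/|W|$. The expected bound is therefore at most $(104/2^r)^{1/2}$.

In both cases $\rho^2\le2^{-r/150}$. ■

**Lemma 11.** Suppose the fragments are separated and the batch is clean. With probability at least 1/2, DECODE reports a position for at least n/2 indices.

**Proof:** The sets $S_a$ form a guess, and G is a linear combination of its features. Rounding contributes at most η/16 to any sum in step 2, so this guess passes. At least 3n/4 indices are simple, and step 3 reports every simple index with $S_a\subseteq J_a$. It remains to bound the probability that a poor guess passes.

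Fix a poor guess and write $\Phi_t=\Phi(I_t,u_t)$. Fix Q ⊆ [q] with |Q| ≤ 3n. Consider the event that the guess passes and that $(\Phi_s)_{s\in Q}$ is a basis for the span of all the $\Phi_t$.

Condition on the probes in Q, whose feature vectors we may assume independent. Choose |Q| features on which they form a nonsingular matrix, and let d ∈ [D] be the absolute value of its determinant (d = 1 if Q is empty). Cramer's rule gives linear forms $\kappa_s$ such that

$$d\Phi=\sum_{s\in Q}\kappa_s(\Phi)\Phi_s$$

for every Φ in the span. On 0/1 vectors these forms take integer values in [−D, D].

The function $G'=\sum_{s\in Q}G_s\kappa_s(\Phi)$ is now a fixed combination of the features. On our event, every probe outside Q satisfies $\|\alpha(dG-G')\|\le\eta/8$. These probes are independent, so by lemma 10 the event has probability at most $2^{-r(q-3n)/300}$.

A guess is a set of at most 2n pairs (a, j), so there are at most $\ell^{4n}$ guesses. Since q ≥ 6n and r ≥ 1200, some poor guess passes with probability at most

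$$\ell^{4n}\,2^q\,2^{-r(q-3n)/300}\le\ell^{4n}\,2^{-rq/1200}\le\ell^{-n}\le1/2.\qquad■$$

**Lemma 12.** Given a list of active indices, a μ-slot algorithm can divide all but fewer than $2^r$ of them into batches and run DECODE on each batch. This takes O(lg(ℓ)/r) evaluations per index and O(ℓ) scratch bits beyond the list and the fragments.

**Proof:** Maintain a pool of indices and a dissociated subset Z of the pool. For each a ∈ Z, keep the four fitness values defining $c_a$ in slots. For every other index of the pool, keep in scratch memory an expression of $c_a$ as a {−1, 0, 1}-combination of the values in Z.

To insert an index a into the pool, evaluate $c_a$. If Z ∪ {a} is dissociated, add a to Z. Otherwise a coincidence between two subset sums supplies the required expression.

When Z reaches size r or the pool reaches size $2^r$, remove and decode batches until the pool contains no batch. Leave the slots of Z untouched meanwhile, so that all values $c_a$ remain available. Then choose a maximal dissociated subset of the remaining pool, which has size less than r. Record the new expressions in terms of this subset, re-evaluate its members, and make it the new Z.

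Each re-evaluation costs at most 4r evaluations and follows the removal of at least r indices. We use 4r slots for Z and four working slots, and 4r+4 ≤ μ. Since $2^r\le\ell^{1/8}$, the expressions, probes and numbers $v_t$ occupy $O(\ell^{1/4}\lg^2\ell)$ bits. ■

## 6 Optimizing with Few Stored Strings

Figure 2 and lemma 13 describe one round of growing fragments. Figure 3 and theorem 2 give the optimizer. We assume $2\le k\le\ell^{1/50}$ and μ ≥ 4, and put p = 1/(100k) and $L=1000k^22^k$.

```
Procedure GROW(size):
1. Draw x uniformly. Draw y uniformly and independently on the fragments.
   Elsewhere let y be x with each bit flipped independently with probability p.
2. Split [m] into ⌈m/size⌉ sets of at most size indices. For each set:
     Draw a uniform subset I and evaluate δ for C_I.
     If it is nonzero, evaluate c_a for every a in the set
     and list the active indices.
3. If r ≥ 1200, process the list as in lemma 12. For each listed index a
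   that is in no batch, find a position j by binary search and report (a, j).
4. For each reported (a, j), add j to C_a.
```

**Fig. 2.** Procedure GROW. Each $C_a$ remains a subset of $\gamma_a$, whether or not the fragments are separated.

**Lemma 13.** Suppose the fragments are separated, and let $R=\sum_a|\gamma_a\setminus C_a|$. There is a number λ ≥ 10R/L such that, in one call of GROW, the expected number of active indices is at most λ and the expected decrease of R is at least λ/10.

**Proof:** For $j\in\gamma_a\setminus C_a$, let $\beta_j=\Pr[g_a(x)\ne g_a(x^j)]$. Put $\lambda=p\sum_j\beta_j$, summing over all a and all such j. At least R/k fragments are incomplete. By lemma 9(i), each has a j with $\beta_j\ge2^{-k}$. Thus λ ≥ 10R/L.

The set $S_a$ is independent of x and of the bits of y in $C_a$. Flipping its positions one at a time shows that

$$\Pr[a\text{ is active}\mid S_a=S]\le\sum_{j\in S}\beta_j,$$

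with equality when |S| = 1. The expected number of active indices therefore lies between $(1-p)^k\lambda\ge0.99\lambda$ and λ.

By the same inequality, the expected sum of $2^{|S_a|}$ over active non-simple indices is at most

$$\sum_j\beta_j\cdot2p\big((1+2p)^k-1\big)\le\lambda/20.$$

That sum bounds the number of indices in batches that are not clean.

Since $\delta_{C_I}=\sum_{a\in I}c_a$, each active index is listed with probability at least 1/2. So in expectation at least 0.495λ − 0.05λ ≥ 0.4λ indices go to clean batches or to binary search. By lemma 11, in expectation at least a quarter of them gain a position. ■

The optimizer permanently fixes bits as it proceeds. In figure 3, f means the restriction to the positions still free, which again has order k.

```
Procedure PHASE(m):
1. Let C_1, ..., C_m be singletons at m distinct random free positions.
2. For t from 1 to ⌈lg ℓ⌉ + 1: call GROW(k³t²) L times.
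3. If two fragments intersect, return.
4. Do ⌈3·2^(k+3)·ln ℓ⌉ times:
     Draw x, y and I ⊆ [m] uniformly. If δ for C_I is nonzero, return.
5. For each a, try all settings of C_a with the other bits held constant,
   and fix a best one.

Procedure OPTIMIZE:
1. While more than ℓ^(9/10) positions are free, call PHASE(⌈ℓ^(1/4)⌉).
2. While some position is free, call PHASE(1).
3. Output the fixed bits.
```

**Fig. 3.** Procedures PHASE and OPTIMIZE.

**Theorem 2.** For $2\le k\le\ell^{1/50}$ and μ ≥ 4, there is a μ-slot algorithm with O(ℓ) scratch bits that maximizes every order-k additively separable function with probability at least 2/3, using $O(2^k\ell/k+\ell\lg(\ell)/\mu)$ evaluations.

**Proof:** The fragments and the list of active indices occupy O(mk lg ℓ) = O(ℓ) bits. The space bounds then follow from lemma 12.

*Progress.* Condition on a separated choice in step 1 of PHASE, and put $b=\sum_a|\gamma_a|$, so that m ≤ b ≤ ℓ. By lemma 13, each call of GROW multiplies E[R] by at most 1 − 1/L. Hence $E[R]\le2^{1-t}b$ at the start of iteration t, and E[R] ≤ 1/2 at the end of step 2. With probability at least 1/2, all fragments are then whole linkage groups. In that case steps 3 and 4 pass, and b positions are fixed.

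When $m=\lceil\ell^{1/4}\rceil$, the choice fails to be separated with probability at most $km^2/\ell^{9/10}=O(k\ell^{-2/5})$. When m = 1 it is always separated. Every phase therefore fixes at least m positions with probability at least 1/3, and the expected number of phases is at most 3ℓ.

*Correctness.* Suppose that the fragments are disjoint and that some $C_a\ne\gamma_a$. Then some $i\in C_a$ is linked to some $j\notin C_a$. With probability at least 1/4, the set $C_I$ contains i but not j. By lemma 9(ii), each trial in step 4 returns with probability at least $2^{-k-3}$. So step 5 is reached with probability at most $\ell^{-3}$.

Except with probability $3\ell^{-2}$, the algorithm therefore fixes only whole linkage groups, each at a best setting. This preserves the maximum of f, so the output is optimal.

*Cost.* Put $B=2^k/k+\lg(\ell)/\mu$. Consider a separated phase with $m=\lceil\ell^{1/4}\rceil$. By lemma 13, the expected number of active indices, summed over the calls in iteration t, is at most ten times the expected decrease of R. It is thus at most $20\cdot2^{-t}b$. The expected costs are as follows.

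- Testing the sets in step 2 of GROW costs $O\big(\sum_tL(m/(k^3t^2)+1)\big)=O(2^km/k+L\lg\ell)$.
- A set is examined further only if it contains an active index. This costs $O\big(\sum_t2^{-t}b\,k^3t^2\big)=O(k^3b)=O(2^kb/k)$.
- Lemma 12 costs O(1 + lg(ℓ)/μ) per listed index. So does binary search if r < 1200, since then μ or ℓ is bounded. The total is O(Bb).
- If r ≥ 1200, fewer than $\ell^{1/8}$ indices per call are left to binary search. They cost $O(L\ell^{1/8}\lg^2\ell)$ in all.
- Steps 4 and 5 of PHASE cost $O(2^k\lg\ell)+\sum_a2^{|C_a|}=O(2^k\lg\ell+2^kb/k)$.

As $k\le\ell^{1/50}$, we have $L\ell^{1/8}\lg^2\ell=O(2^km/k)$. The phase therefore has expected cost O(Bb), and it fixes at least b/2 positions in expectation.

Any phase, separated or not, costs $O(Lm\lg^2\ell)$ at worst. So non-separated choices add only $O(k\ell^{-2/5}Lm\lg^2\ell)=O(Bm)$ to the expectation. Given the past, the expected cost of a phase is thus O(B) times the expected number of positions it fixes. Summing over phases, step 1 of OPTIMIZE has expected cost O(Bℓ).

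Step 2 of OPTIMIZE has expected cost $O(\ell^{9/10}L\lg^2\ell)=O(2^k\ell/k)$. Finally, stop the algorithm at ten times the bound on its expected cost. This adds at most 1/10 to the probability of failure. ■

Functions of order 2 also have order k, so theorems 1 and 2 give the main result.

**Theorem 3.** For $2\le k\le\ell^{1/50}$ and μ ≥ 4, the least number of evaluations with which a μ-slot algorithm can maximize every order-k additively separable function with probability at least 2/3 is

$$\Theta\!\left(\frac{2^k\ell}{k}+\frac{\ell\ln\ell}{\mu}\right),$$

with constants independent of ℓ, k and μ. ■

**Corollary 1.** Fix k ≥ 2. With any constant number μ ≥ 4 of slots, the complexity is Θ(ℓ ln ℓ). It is O(ℓ) if and only if μ = Ω(ln ℓ). ■

## 7 Discussion

Black-box complexity is often measured by the time until an optimum is first evaluated. An algorithm that evaluates an optimum within T steps can be made to output a randomly chosen one of its evaluated strings, losing a factor T in success probability. The probabilities in theorem 1 are small enough to absorb this loss in the range of theorem 3, so the lower bound applies to that measure too.

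The weights from lemma 3 are enormous and depend on the algorithm. Some such feature is unavoidable in our model, because a scratch memory large enough to copy all fitness values would make the slots irrelevant.

For ordinary algorithms, explicit weights suffice. Suppose an algorithm consults stored fitness values only through the signs of integer combinations whose coefficients have absolute sum at most c. Streeter's algorithm has c = 4, and an algorithm that only ranks its population has c = 2. Take $w_j=(c+1)^{n-j}$. For a coefficient vector κ, the sign of $\kappa^TAw$ is that of the first nonzero entry of $\kappa^TA$, and this entry occurs at a pivot. So P(A) determines every sign, and theorem 1(ii) holds with fitness values of O(ℓ lg(c+1)) bits.

The slots hold fitness values as they were returned. We prove nothing about machines that can store computed real numbers to unlimited precision. On the algorithmic side, DECODE searches exhaustively through its guesses and has very large constants, so theorem 2 is not a practical proposal. When μ is a small constant, DECODE is never called, and the algorithm uses only comparisons of fitness differences.

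## 8 Conclusion

For $2\le k\le\ell^{1/50}$ and at least four slots, we have determined the evaluation complexity of optimizing additively separable functions up to a constant factor. With constant storage, Streeter's product $2^k\ell\ln\ell$ can be lowered to the sum $2^k\ell/k+\ell\ln\ell$, and no further. The second term then falls in inverse proportion to the number of stored strings. Whether the whole tradeoff can be attained with polynomial-time computation for fixed k remains open.
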